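# SURELY OBEDIENT LEARNING THROUGH CONCEALED EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that recommends actions to informed receivers is usually allowed a small probability of giving advice they reject. If it announces its mechanisms and its feedback is noisy, removing this allowance confines it forever to mechanisms obedient under every candidate model. We ask whether it helps to hide data from receivers who already know the true model, and we determine exactly how much. For finite model classes, we characterize the long-run mechanisms attainable with obedience after every public history. The answer consists of a closure of the usable plans and one inequality for each pair of models: the public record cannot display more evidence against a model than the learner collects. This determines the minimax regret per episode. In a two-model instance, announcement forces linear regret. Concealment gives at most logarithmic, square-root, or linear regret as the telemetry noise lies below, at, or above an explicit threshold. The same inequality decides learnability for identifiable compact classes with a strictly obedient default.

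## 1 INTRODUCTION

Learning through recommendations requires receivers to follow advice from a learner that knows less than they do. Anonymous (2027) characterizes when this permits sublinear regret for a finite model class. The learner eliminates candidate models, drops their incentive constraints, and announces mechanisms obedient under the survivors. Every elimination can be wrong, so obedience holds with probability $1-\delta_T$. On the remaining event the receivers, who know the model, can see that they should not follow.

That paper varies who sees a recommendation. We vary who sees the learner's data, and ask whether concealment lets the failure probability be zero. It might seem irrelevant, since data cannot teach these receivers anything about the model. Data do, however, tell them how their recommendations are being generated.

Concealment is hard to sustain, because receivers observe past play and past play reflects the data. Suppose the learner has long behaved as though $\theta$ were true, while the receivers know that $\theta'$ is true. They have two explanations. Either the learner was misled by its data, or it used a mechanism obedient under $\theta'$ and had an unusual run of coins. Both are exponentially unlikely, and obedience depends on which is less so. We show that comparing the two exponents gives an exact answer.

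**A threshold in telemetry noise.** Fix the game, the feedback, and the oracle values. With zero failure probability, announcement can force linear regret while concealment permits logarithmic regret. At a critical noise level the minimax regret is $\Theta(\sqrt T)$, and above it regret is linear again (Theorem 1).

**An evidence budget.** For finite model classes with noisy feedback, we characterize all attainable long-run mechanisms (Theorem 4). No slack in the obedience constraints is assumed. The budget also decides whether regret must grow with $\log(1/\delta)$ when failure probability $\delta$ is allowed (Corollary 5).

**Continuous model classes.** Given a strictly obedient default and identifiability, the budget characterizes sublinear regret for compact classes (Theorem 6).

## 2 Related Work

The closest work is Anonymous (2027), whose model and normal form we use. Its Theorem 7 gives logarithmic regret at vanishing failure probability exactly when each terminal observability closure has a common optimum. Zu et al. (2025) obtain $O(\sqrt{T\log T})$ regret under an unknown prior with polynomially small failure probability. They observe that full revelation never fails but typically has linear regret. Bernasconi et al. (2022) prove an impossibility result for sequential persuasion and bound cumulative violation instead. Li and Lin (2026) learn from a receiver's responses. These works evaluate incentives at the current mechanism. We let the learner withhold that mechanism and determine when both failure and violation can be removed.

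Incentivized exploration also hides data (Kremer et al., 2014), and has considered selective disclosure, observed predecessors, and outside information (Immorlica et al., 2020; Bahar et al., 2019; Chakarov et al., 2026). There, secrecy works because agents do not know the model. Here obedience must hold separately under every model.

Dughmi and Xu (2016) persuade using hidden samples. Dughmi et al. (2017) obtain exact incentives from samples through Bernoulli factories (Keane & O'Brien, 1994). We share their idea of making an average over hidden data exactly incentive compatible. Our learner, however, cannot wait for more samples, and its earlier outputs are observed. For generic bounded binary experiments, Mu et al. (2021) show that large-sample Blackwell dominance is governed by all Rényi divergences. Only Kullback–Leibler divergence appears here, because the learner may announce a restart.

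Information constraints based on Shannon entropy are familiar in repeated games and persuasion with known distributions (Gossner & Vieille, 2002; Gossner et al., 2006; Le Treust & Tomala, 2019). Our constraint compares models and involves no prior over them. The variance mismatch in our square-root lower bound adapts an idea from second-order resource conversion (Kumagai & Hayashi, 2017; Korzekwa et al., 2019).

## 3 Model: Records, Telemetry, and Bulletins

An episode may have several stages and far-sighted receivers, with public or private recommendations. Episodes reset, utilities are episode-local, and receivers know the true model $\theta\in\Theta$. The class $\Theta$ is finite until Theorem 6.

A *plan* is a deterministic causal recommendation rule, drawn from a finite set $\mathfrak D$. A *mechanism* $p\in\Delta(\mathfrak D)$ draws a plan without revealing it. By Lemma 15 of Anonymous (2027), dynamic $\gamma$-obedience is a finite system of linear inequalities. We use only this structure, and write
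$$\Pi(\theta)=\{p:g_{\theta a}(p)\ge0\ \ \forall a\},\qquad \Pi(C)=\bigcap_{\theta\in C}\Pi(\theta).$$
The sender's expected payoff $J_\theta$ is linear, with oracle value $J_\theta^\star=\max_{\Pi(\theta)}J_\theta$.

When followed, plan $d$ generates a log $(X,Y)$ with law $K_\theta^d$. The *record* $X$ takes finitely many values and is all that receivers learn about the episode afterward. The *telemetry* $Y$ is standard Borel and is seen only by the learner. Write $K_\theta^p$ for the joint law of $(d,X,Y)$, and $P_\theta^p$ for the law of $X$.

We assume throughout that $\Pi(\Theta)\ne\varnothing$, which obedience in the first episode requires. We also assume noisy feedback: for each $d$, the laws $K_\theta^d$ are mutually absolutely continuous, with sub-Gaussian log-likelihood ratios under every model. Finite logs with common support and Gaussian shifts both qualify.

The learner commits to its whole algorithm. Before episode $t$ it may post a public *bulletin*, and it then privately draws $d_t$. Let $H_t$ contain the bulletins through episode $t$ and all earlier records. A receiver who knows $\theta$ faces the *perceived mechanism*
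$$p_t^\theta=\mathbb P_\theta(d_t=\cdot\mid H_t).$$
An algorithm is *$\delta$-obedient* if $\mathbb P_\theta\{p_t^\theta\in\Pi(\theta)\ \forall t\le T\}\ge1-\delta$ for every $\theta$. It is *surely obedient* if $\delta=0$. Its average mechanism and expected regret, computed under following, are
$$\bar p_\theta=\frac1T\sum_{t\le T}\mathbb E_\theta\,p_t^\theta,\qquad R_T(\theta)=T\,[J_\theta^\star-J_\theta(\bar p_\theta)].$$

In the *announced* protocol of Anonymous (2027), each bulletin states the law from which $d_t$ is drawn. Then $p_t^\theta$ does not depend on $\theta$. By mutual absolute continuity, sure obedience forces every announced mechanism into $\Pi(\Theta)$.

Logarithms are natural, and asymptotic constants may depend on the instance.

## 4 Concealment-Induced Separation

One receiver chooses a safe action $A=0$ or a probe $A=1$. Before recommending, the learner sees a state $W\sim\mathrm{Bernoulli}(1/4)$. Fix $\gamma\in[0,1/2)$ and $\Theta=\{1,2\}$. The safe action pays the receiver zero. The probe has expected payoff $\theta+\gamma$ if $W=1$, and $\gamma-1$ otherwise. The learner does not observe this payoff. The sender earns $A$.

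The record is $X=(W,A)$, so receivers see every past state and action. Telemetry is an independent reading $Y\sim\mathcal N(\theta,\nu)$.

Let $a$ and $b$ be the probabilities of recommending the probe at $W=1$ and $W=0$. Obedience means
$$a\theta\ge3b,\qquad 3(1-b)(1-2\gamma)\ge(1-a)(\theta+2\gamma).\tag{1}$$
The optimum is $(a,b)=(1,\theta/3)$, with value $(1+\theta)/4$.

**Theorem 1 (Noise threshold).** *Let $\nu_\star=2/\log2$. Among surely obedient algorithms, minimax regret in the announced protocol is $T/4$ for every $\nu>0$. With concealment it is*
$$\begin{cases}O(\log T),&\nu<\nu_\star,\\ \Theta(\sqrt T),&\nu=\nu_\star,\\ \tfrac34\left(\tfrac23-b_\nu\right)T+O(\sqrt T),&\nu>\nu_\star,\end{cases}$$
*where $b_\nu\in(1/3,2/3)$ solves $\frac34\mathrm{kl}(b_\nu,\frac13)=\frac1{2\nu}$ and $\mathrm{kl}$ is Bernoulli relative entropy.*

The threshold equates the two exponents from the introduction. Under model 1, telemetry resembles model 2 at exponential cost $1/(2\nu)$ per episode. The coins of model 1's optimum resemble those of model 2's optimum at cost $\frac34\mathrm{kl}(\frac23,\frac13)=\frac14\log2$. At equality the two kinds of evidence have the same mean but different variances, which costs order $\sqrt T$ (Appendix A).

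## 5 Sure Closure and the Evidence Budget

Under noisy feedback, a plan used with positive probability under one model is used with positive probability under all. Concealment lets the *probabilities* depend on the model, but only where the learner knows something that the record does not show.

For $S\subseteq\mathfrak D$, write $\theta\sim_S\theta'$ if a single function $\varphi$ satisfies $dK_\theta^d/dK_{\theta'}^d=\varphi(X)$ for all $d\in S$. This equivalence relation says that plans in $S$ yield no private evidence between the two models.

**Definition 2 (Sure closure).** Let $\Phi(S)$ be the largest $S'\subseteq\mathfrak D$ such that every $\sim_S$-class $C$ has a mechanism in $\Pi(C)$ with support exactly $S'$. Put $S_0=\varnothing$ and $S_{k+1}=\Phi(S_k)$, with limit $S_\infty$. Write $[\theta]$ for the class under $\sim_{S_\infty}$, and set
$$\Pi_\infty(\theta)=\Pi([\theta])\cap\Delta(S_\infty).$$

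Qualifying sets exist because $\Pi(\Theta)\neq\varnothing$, and averaging mechanisms shows that they are closed under unions. Enlarging $S$ refines the classes. Thus $\Phi$ is monotone, and $S_k$ increases to a fixed point.

Unlike the obedient observability closure, this closure removes no model and does not depend on the truth. It can still unlock plans. For example, take $\gamma=0$ and a fair state $W$, and let the probe pay $1$ when $W=\theta\in\{0,1\}$ and $-2$ otherwise. Only never probing is obedient under both models, yet each has a full-support obedient mechanism. Informative telemetry therefore gives $S_2=\mathfrak D$.

The closure says which plans can appear at all. The next definition says how often.

**Definition 3 (Affordability).** A mechanism $p\in\Pi_\infty(\theta)$ is *affordable* for $\theta$ if every $\theta'$ has an *alibi* $q\in\Pi_\infty(\theta')$ with
$$D_{\rm KL}\big(P_\theta^p\,\|\,P_{\theta'}^q\big)\ \le\ D_{\rm KL}\big(K_\theta^p\,\|\,K_{\theta'}^p\big).\tag{2}$$
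Call two models *twins* if their log laws agree on every plan in $S_\infty$. Let $\mathcal A$ be the set of profiles $(p_\theta)_{\theta\in\Theta}$ of affordable mechanisms that agree on twins.

The right side of (2) is the rate at which the learner collects evidence against $\theta'$. The left side is the rate at which the record displays it, if under $\theta'$ the learner would have used $q$.

The right side is linear in $p$. The left side is jointly convex and lower semicontinuous. Hence $\mathcal A$ is convex and compact. It contains every constant profile from $\Pi(\Theta)$.

## 6 Learning under Sure Obedience

Rates depend on the private part of the evidence,
$$I(\theta,\theta',p)=D_{\rm KL}(K_\theta^p\|K_{\theta'}^p)-D_{\rm KL}(P_\theta^p\|P_{\theta'}^p)\ge0 .$$
A profile in $\mathcal A$ is *monitored* if $I(\theta,\theta',p_\theta)>0$ whenever $p_\theta\notin\Pi_\infty(\theta')$. It is *strict* if, in addition, each such pair has an alibi making (2) strict.

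**Theorem 4 (Evidence budget).** *Let $\Theta$ be finite.*

*(a) For every $T$, every surely obedient algorithm has $(\bar p_\theta)_\theta\in\mathcal A$.*

*(b) For every $(p_\theta)_\theta\in\mathcal A$, there are surely obedient algorithms with*
$$T\max_\theta\|\bar p_\theta-p_\theta\|_1=\begin{cases}O\big((T^2\log T)^{1/3}\big)&\text{in general},\\ O(\sqrt T)&\text{for a monitored profile},\\ O(\log T)&\text{for a strict profile}.\end{cases}$$

*Consequently, minimax regret lies between $\Gamma T$ and $\Gamma T+o(T)$, where*
$$\Gamma=\min_{(p_\theta)\in\mathcal A}\ \max_\theta\,[J_\theta^\star-J_\theta(p_\theta)].$$
*Sublinear regret is possible exactly when $\mathcal A$ contains a profile of optimal mechanisms.*

Necessity follows from data processing (Appendix B). Sufficiency is harder, because every false model needs its own exactly obedient mechanism, on histories that are exponentially unlikely under that model.

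The construction has three parts (Appendix C). First, a short initial phase produces a public estimate and a separate hidden label of the model. Second, a learner whose label contradicts the estimate imitates the estimate's mechanism for a while, switches to its label's alibi, and soon announces a restart. The switching times are chosen so that receivers believe both that the label is correct and that the switch has already happened. Third, a small linear correction makes the perceived mechanism exactly obedient. On a typical run, label and estimate agree, and the learner simply uses the target mechanism.

The budget also governs small positive failure probabilities.

**Corollary 5 (Price of confidence).** *If $\Gamma>0$, there is a constant $c_0>0$ such that, for $0<\delta<1$, every $\delta$-obedient algorithm satisfies*
$$\max_\theta R_T(\theta)\ge\Gamma\min\{T,\ c_0\log(1/\delta)\}-O(1+\delta T).$$
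*If $\Gamma=0$, one sequence of algorithms has sublinear regret and is $\delta$-obedient for every $\delta$.*

A strictly obedient default can absorb small errors, which allows a continuum of models.

**Theorem 6 (Compact classes).** *Let $\Theta$ be a compact metric space and let logs be finite. Assume that $K_\theta^d$, $J_\theta$, and $g_{\theta a}$ are continuous in $\theta$, and that $\sim_{\mathfrak D}$ separates distinct models. Assume that some full-support $p^0$ has $g_{\theta a}(p^0)>0$ for all $\theta,a$, so that $\Pi_\infty=\Pi$. Then surely obedient algorithms with $\sup_\theta R_T(\theta)=o(T)$ exist if and only if every model has an affordable optimal mechanism.*

This covers repeated persuasion with an unknown prior bounded away from zero, when each state has a unique best action and each action is best somewhere. If receivers see only past recommendations, (2) decides whether sublinear regret is possible without any failure. If they see no record of past episodes, the left side of (2) vanishes and it is always possible.

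## 7 Discussion

Hidden evidence is useful even against receivers who know the model, and acting on it uses it up. Inequality (2) gives the exact rate of use. The characterization relies on commitment to the whole algorithm and on a record common to all receivers. We prove the square-root lower bound only for the instance of Section 4, and we do not know whether the general remainder in Theorem 4(b) is tight.

## A The Noise Threshold

Theorem 4 supplies everything except the lower bound at the threshold.

*Proof of Theorem 1.* Announced mechanisms lie in $\Pi(\Theta)$, where $(1,1/3)$ is best under both models. This gives regret $T/4$.

For small $\epsilon$, the pair $(1-\epsilon,\epsilon)$ satisfies (1) under both models and is induced by a full-support mechanism. Thus $S_\infty=\mathfrak D$, and the classes are singletons. Every mechanism collects evidence $D=1/(2\nu)$, all of it private, so every affordable profile is monitored. Model 1's optimum is its own alibi.

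Under model 2, consider $(a,b)$ with $b\ge1/3$. Every alibi has $b'\le1/3$, so the left side of (2) is at least $\frac34\mathrm{kl}(b,\frac13)$. Equality holds for $a=1$ with alibi $(1,1/3)$. Theorem 4 now gives the three upper bounds and the linear lower bound.

Now let $\nu=\nu_\star$, so that $D=\frac14\log2$. Write $(a_t,b_t)$ for the perceived mechanism under model 2, and $R=R_T(2)$. Obedience gives $b_t\le2/3$, and
$$\sum_t\mathbb E_2\big[\tfrac34(\tfrac23-b_t)\big]\le R.\tag{3}$$
The log-likelihood ratio of the full history is $L=\sum_t(Y_t-\frac32)/\nu$. Under model 2 it is normal, with mean $TD$ and variance $\frac12T\log2$.

Put $\rho_t=(2A_t-1)(1-W_t)\log2$ and $\Lambda=\sum_t\rho_t$. Under model 1 the perceived mechanism has $b\le1/3$, so
$$\mathbb E_1[e^{\rho_t}\mid H_t]=\tfrac14+\tfrac34\big(2b+\tfrac{1-b}2\big)\le1.$$
Therefore $\mathbb E_2(\Lambda-L)^+\le\mathbb E_2e^{\Lambda-L}=\mathbb E_1e^\Lambda\le1$. By (3), $\mathbb E_2(L-\Lambda)\le2R\log2$. Hence $\mathbb E_2|L-\Lambda|\le2R\log2+2$.

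For the analysis only, whenever $W_t=A_t=0$, change $A_t$ to one with probability $(\frac23-b_t)/(1-b_t)$. The modified records are independent, each with the law induced by $(1,2/3)$. Their sum $\widetilde\Lambda$ has mean $TD$ and variance $\frac{11}{16}T\log^22$. By (3), $\mathbb E_2|\widetilde\Lambda-\Lambda|\le2R\log2$. The central limit theorem and uniform integrability give
$$4R\log2+2\ \ge\ \Big|\mathbb E_2|L-TD|-\mathbb E_2|\widetilde\Lambda-TD|\Big|=\sqrt{\tfrac{2T}\pi}\,\Big(\Big|\sqrt{\tfrac{\log2}2}-\tfrac{\sqrt{11}}4\log2\Big|+o(1)\Big).$$
The constant is nonzero because $\log2\ne8/11$. □

## B Necessity of the Budget

The learner's choices do not depend on the model. The likelihood ratio of a full history between two models is therefore the product of the likelihood ratios of its logs. We will use one consequence repeatedly.

**(F)** If only plans in $S$ have been used and $\theta\sim_S\theta'$, that ratio is a function of the records. The conditional law of the full history given the public history is then the same under $\theta$ and $\theta'$.

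*Proof of Theorem 4(a).* We show by induction that $d_t\in S_\infty$ almost surely. If this holds before $t$, then (F) makes $p_t^\theta$ constant on classes, so $p_t^\theta\in\Pi([\theta])$. By mutual absolute continuity, all the $p_t^\theta$ have the same support almost surely. That support qualifies in the definition of $\Phi(S_\infty)=S_\infty$, which completes the induction. Thus $p_t^\theta$ and $\bar p_\theta$ lie in $\Pi_\infty(\theta)$, and twins have equal averages.

Fix $\theta,\theta'$ and put $\bar q=T^{-1}\sum_t\mathbb E_\theta\,p_t^{\theta'}$. Null sets are common to the models, so $\bar q\in\Pi_\infty(\theta')$. Joint convexity gives
$$T\,D_{\rm KL}\big(P_\theta^{\bar p_\theta}\|P_{\theta'}^{\bar q}\big)\le\sum_t\mathbb E_\theta\,D_{\rm KL}\big(P_\theta^{p_t^\theta}\|P_{\theta'}^{p_t^{\theta'}}\big).$$
By the chain rule, the right side is at most the divergence between the public histories, since bulletins add nonnegative terms. By data processing, that is at most the divergence between the full histories, which equals $T\,D_{\rm KL}(K_\theta^{\bar p_\theta}\|K_{\theta'}^{\bar p_\theta})$. This proves (2). □

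*Proof of Corollary 5.* The second claim follows from Theorem 4(b). For the first, put $n=\min\{T,\lfloor c_0\log(1/\delta)\rfloor\}$. Let $E_{\theta'}$ be the event that $p_t^{\theta'}\notin\Pi(\theta')$ for some $t\le n$. Likelihood ratios of $n$ episodes have second moment $e^{O(n)}$. For small $c_0$, Cauchy–Schwarz gives
$$\mathbb P_\theta(E_{\theta'})\le\sqrt\delta\,e^{O(n)}\le\delta^{1/4}\qquad\text{for all }\theta,\theta'.$$

Modify the algorithm to switch permanently to a mechanism in $\Pi(\Theta)$ as soon as any model's perceived mechanism would be disobedient. This condition depends only on the public history, so the modified algorithm is surely obedient. By Theorem 4(a), it has regret at least $\Gamma n$ over $n$ episodes under some model. The modification changes that regret by $O(n\delta^{1/4})=O(1)$. Each later episode of the original algorithm has expected regret at least $-O(\delta)$. □

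## C Attaining the Budget

This appendix proves Theorem 4(b). We take $T$ large, since for bounded $T$ the learner can repeat a mechanism in $\Pi(\Theta)$.

### C.1 Exact Correction

A hidden variable that is correct with high probability suffices to produce prescribed mechanisms exactly.

**Lemma 7 (Correction).** *Let $M$ be a square stochastic matrix. For each index $i$, let $q_i,f_i\in\Delta(S)$ and $\tau_i\in(0,1]$. Suppose that $f_i(d)\ge8c>0$ on $S$, and that $1-M_{ii}\le c\tau_i$. Then there are mechanisms $r_i$ with support $S$ such that, for all $i$,*
$$\sum_mM_{im}\big[(1-\tau_m)q_m+\tau_mr_m\big]=(1-\tau_i)q_i+\tau_if_i .$$

*Proof.* Let $u$ be the matrix whose rows are the right sides. Since $\|\mathrm{Id}-M\|_\infty\le2c\le1/4$, the matrix $v=M^{-1}u$ exists and has entries of absolute value at most $2$. Its rows sum to one and vanish off $S$. Row $i$ of $v-u=(\mathrm{Id}-M)v$ has entries of absolute value at most $4c\tau_i$. Take $r_i=f_i+(v_i-u_i)/\tau_i$. □

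### C.2 A Hidden Label

The learner first needs a label that receivers believe to be correct, whatever the model.

**Lemma 8 (Label).** *For $N\ge1$, there is a surely obedient routine of $O(N)$ episodes, using plans in $S_\infty$, that produces a hidden class $G$, a public estimate $\hat\theta$, and a public success event. Under every $\theta$:*

*(i) with probability at least $1-e^{-N}$, the routine succeeds and $\hat\theta$ is $\theta$ or a twin of $\theta$;*

*(ii) given any successful public history, $G\ne[\theta]$ with probability at most $e^{-N}$.*

*Proof.* A *level-$k$ trial* is a surely obedient routine of fixed length, without bulletins, that uses only plans in $S_k$. We also require that, with positive probability, it draws its last plan from a law with support $S_k$. Its *outcome* is its sequence of records. Trials use fresh coins and only their own logs, so they remain surely obedient after any earlier history. One episode of a mechanism in $\Pi(\Theta)$ with support $S_1$ is a level-1 trial.

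Consider a level-$k$ trial. By (F), its conditional law given its outcome depends only on the $\sim_{S_k}$-class. For distinct classes, these conditional laws differ at some outcome. Otherwise the trial's likelihood ratio would be a function of its outcome. Fixing a history at which the last plan has support $S_k$ would then express $dK_\theta^d/dK_{\theta'}^d$ as one function of $X$ for all $d\in S_k$, a contradiction.

Run $n$ trials. Let $2c_1$ be the least positive outcome probability over all models. Declare success if every possible outcome occurs at least $c_1n$ times, an event of probability $1-e^{-\Omega(n)}$. Let $G$ be a class maximizing the likelihood conditional on the outcomes.

Given the outcomes, the trials are independent. The probability that a wrong class has at least the likelihood of the true class is bounded by their Hellinger affinity. This is a product of $n$ factors, each at most one. On success, at least $c_1n$ factors are bounded away from one. The conditional error is therefore $e^{-\Omega(n)}$, uniformly over successful histories and models.

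To build level $k+1$, choose for each class $C$ a mechanism $f_C\in\Pi(C)$ with support $S_{k+1}$. Run a large constant number of level-$k$ trials. On success, apply Lemma 7 with $\tau_i=1$ to the matrix of conditional laws of $G$, and play one episode of $r_G$. Under every $\theta\in C$, the perceived mechanism is exactly $f_C$. On failure, play one episode of a mechanism in $\Pi(\Theta)$.

At the final level, one batch of $O(N)$ trials gives $G$. Models that are not twins induce different trial laws, so maximum likelihood on a second batch gives $\hat\theta$. Publishing $\hat\theta$ does not affect (ii), because the batches are independent. □

### C.3 Runs

The algorithm consists of independent *runs*. When a run stops, a bulletin says so, and a fresh run starts with the same parameters. Play ends after $T$ episodes in total.

A run begins with Lemma 8 and stops if that routine fails. Otherwise write $\theta=\hat\theta$ and $p=p_\theta$, and count episodes from this point. Choose a representative of each class, with $\theta$ representing its own. Indices $i,j,m$ range over these representatives. By (F), it suffices to place the perceived mechanism of each $i$ in $\Pi_\infty(i)$.

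Call $j$ *passive* if $p\in\Pi_\infty(j)$, and put $q_j=p$. In particular, $\theta$ is passive. Otherwise call $j$ *active*, and let $q_j$ be an alibi, chosen to make (2) strict when the profile is strict. Fix $f_j\in\Pi_\infty(j)$ with support $S_\infty$, and let $8c$ be the least positive entry of the $f_j$.

Let $Q_i(\cdot\mid x)$ be the law of $(d,Y)$ given $X=x$ under $K_i^p$. On the support of $P_\theta^p$, define
$$\ell_i=\log\frac{dQ_\theta(\cdot\mid X)}{dQ_i(\cdot\mid X)}(d,Y),\qquad\rho_i=\log\frac{P_i^p(X)}{P_i^{q_i}(X)} .$$
Let $I_i=I(\theta,i,p)$ and $\bar\rho_i$ be their means under $K_\theta^p$. Inequality (2) is exactly
$$\bar\rho_i\le I_i .\tag{4}$$
The run stops at any record outside the support of $P_\theta^p$. Since the left side of (2) is finite, there is a constant $B$ with $|\log(P_i^{q_j}(x)/P_i^p(x))|\le B$ on that support, for all $i,j$.

**Modes.** In each episode the learner has a hidden *mode*. A learner with passive label $j$ always has mode $j$. A learner with active label $j$ has mode $\theta$ until it *switches*, and mode $j$ afterward. Switching rules are given in C.4 and C.5.

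In mode $m$, the learner draws its plan from $q_m$ with probability $1-\tau_m$. Otherwise it draws from a correction $r_m$ and stops after that episode. We always take $\tau_m\ge T^{-2}$, with equality for passive $m$.

At a public history where the run is alive, put $M_{im}=\mathbb P_i(\text{mode }m\mid\text{history})$. No correction has occurred in a live run, so $M$ does not depend on earlier choices of $r$. Suppose that $1-M_{ii}\le c\tau_i$ for all $i$. Lemma 7 then supplies corrections that make the perceived mechanism exactly $(1-\tau_i)q_i+\tau_if_i\in\Pi_\infty(i)$.

**Two conditions.** For records $x_1,\dots,x_t$, define
$$\omega_{ij}=\frac{\mathbb P_i(x_1,\dots,x_t,\ \text{run alive}\mid G=j)}{(1-T^{-2})^t\prod_{s\le t}P_i^p(x_s)} .$$
It suffices to establish the following at every live public history:

**(C1)** $\omega_{ij}\le e^{N_0}\omega_{ii}$ for all $i,j$.

**(C2)** Under an active model $i$, given the history and $G=i$, the learner has not yet switched with probability at most $c\tau_i/2$.

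Indeed, take $N=N_0+4\log T$. Lemma 8(ii), (C1), and Bayes' rule bound the conditional probability of a wrong label by $2T^{-4}\le c\tau_i/2$. Adding (C2) gives $1-M_{ii}\le c\tau_i$.

**Cost.** We will also check that a run lasts $T$ episodes with probability at least $1/2$. The expected number of runs is then at most two. A run with correct estimate and label samples from the target in all but $O(N)$ episodes. A wrong estimate or label occurs with probability at most $2e^{-N}$ and costs at most $T$ episodes. Hence $T\|\bar p_\theta-p_\theta\|_1=O(N)$ under every model.

### C.4 Block Switching: The General and Strict Bounds

Take all $\tau_m=T^{-2}$. Divide the run into blocks $0,1,\dots$ of length $n$, and put $\lambda=c_2\sqrt{n\log T}$ for a large constant $c_2$. Choose $\Delta\ge0$ such that
$$n(I_i-\bar\rho_i^+)+\Delta\ge2\lambda+4\log T\quad\text{for every active }i,\tag{5}$$
and put $\Delta_0=\Delta+n\max_iI_i$. The rules are as follows.

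- A block played with $p$ *passes* if its sum of $\ell_i$ is at least $nI_i-\lambda$ for every active $i$.
- After a block that fails, the learner switches.
- A learner with an active label also switches spontaneously. It does so with probability $1-e^{-\Delta_0}$ before block 0, and $1-e^{-\Delta}$ before each later block.
- A learner that has switched plays one block and then stops. For a passive label, switching only schedules this stop.
- The run also stops if a partial sum of $\rho_i$ within a block exceeds $n\bar\rho_i^++\lambda$ for some active $i$.

With correct estimate and label, the learner plays $p$. Sub-Gaussian tails and a union bound show that the run lasts $T$ episodes with probability $1-O(1/T)$.

*Verification of (C1).* Suppose the run is alive in block $k$. Then it played $p$ in all earlier blocks, and blocks $0,\dots,k-2$ passed. Let $\beta_i(l)$ be the probability, under the product of the laws $Q_i(\cdot\mid x_s)$, that block $l$ passes. The weight $\omega_{ij}$ is a product of three factors:

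1. The factor $\prod_{l\le k-2}\beta_i(l)$, which does not depend on $j$.
2. The probability of no earlier spontaneous switch, which lies in $[e^{-\Delta_0-T\Delta/n},1]$.
3. A convex combination of $1$ and the product of $P_i^{q_j}(x_s)/P_i^p(x_s)$ over the current block, which lies in $[e^{-nB},e^{nB}]$.

Thus any two labels have weights within a factor $e^{N_0}$, where
$$N_0=2nB+\Delta_0+T\Delta/n .$$

*Verification of (C2).* Under $Q_i$, the exponential of a block sum of $\ell_i$ has mean one. Markov's inequality gives $\beta_i(k-1)\le e^{-nI_i+\lambda}$. At the start of any block, including block 0, a live learner with label $i$ is therefore unswitched with conditional probability at most $e^{-nI_i+\lambda-\Delta}\le1/2$.

The current block's records multiply the odds of being unswitched by $\exp(\sum\rho_i)\le e^{n\bar\rho_i^++\lambda}$. By (5), the resulting odds are at most $2T^{-4}$.

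*Parameters.* For a strict profile, $I_i>\bar\rho_i^+$ for every active $i$. Take $\Delta=0$ and let $n$ be a large multiple of $\log T$. Then $N=O(\log T)$.

In general, (4) gives $I_i\ge\bar\rho_i^+$. Take $\Delta=2\lambda+4\log T$ and $n=\lceil(T^2\log T)^{1/3}\rceil$. Then $N=O((T^2\log T)^{1/3})$.

### C.5 Clock Switching: The Square-Root Bound

Block switching pays for fluctuations anew in every block. The following rule pays for them only once. Assume that some label is active, since otherwise the strict bound of C.4 applies. For a monitored profile, $I_j>0$ for every active $j$.

For a large constant $c_3$, set
$$w=c_3\sqrt T,\qquad\eta=w/T,\qquad n=\Big\lceil8w\big/\min_{j\text{ active}}I_j\Big\rceil .$$
For active $j$, define $\tau_j$ by $1-\tau_j=(1-T^{-2})e^{-\eta}$. Then $\tau_j\ge\eta/2$.

Along continued play of $p$, let $\sigma$ be the first $t$ with $|\sum_{s\le t}\ell_{i,s}-tI_i|>w$ for some $i$. Let $b_i(t)$ be the probability of $\sigma>t$ under $\bigotimes_{s\le t}Q_i(\cdot\mid x_s)$. This is a function of the records and is nonincreasing in $t$. Put $\Lambda_i(t)=\sum_{s\le t}\rho_{i,s}$.

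The run stops if $b_\theta(t)<1/2$, or if $|\Lambda_i(t)-t\bar\rho_i|>w$ for some $i$. On live histories, changing measure from $Q_\theta$ to $Q_i$ gives
$$\tfrac12e^{-tI_i-w}\le b_i(t)\le e^{-tI_i+w}.\tag{6}$$

A learner with a passive label stops at $\sigma$. With correct estimate and label, Kolmogorov's inequality bounds by $O(c_3^{-2})$ the probabilities that $\sigma\le T$ and that some $\Lambda_i$ leaves its band. Markov's inequality gives $\mathbb P_\theta(b_\theta(T)<1/2)\le2\,\mathbb P_\theta(\sigma\le T)$. For large $c_3$, a run therefore lasts $T$ episodes with probability at least $1/2$.

For an active label $j$, define the public clock
$$F_j(t)=w+\max_{0\le s\le t}\big[\Lambda_j(s)+(I_j-\bar\rho_j+\eta)s\big],\qquad F_j(-1)=0 .$$
On live histories,
$$\max\{w,tI_j\}\le F_j(t)\le tI_j+3w.\tag{7}$$

The learner draws a number $U$ as follows. With probability $1-e^{-4w}$, it draws $U$ uniformly from $[e^{-4w},1]$ at time zero. Otherwise it waits until $\sigma$, and draws $U$ uniformly from
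$$\big[e^{-4w}b_j(\sigma),\ e^{-4w}b_j(\sigma-1)\big].$$
It switches at the first $s\ge0$ at which $U$ has been drawn and $U\ge e^{-F_j(s)}$. It then plays episodes $s+1,\dots,s+n$ and stops.

*Verification of (C2).* Consider model $j$ and continued play of $p$, conditional on the records. By construction, the part of the law of $U$ drawn by time $s$ is Lebesgue measure on $[e^{-4w}b_j(s),1]$. By (6) and (7), this interval contains $[e^{-F_j(s)},1]$. The probability of not having switched by time $s$ is therefore exactly $e^{-F_j(s)}$.

Drop the subscript $j$. Unswitched learners contribute $e^{-F(t)}$ to $\omega_{jj}$. For $s\ge0$ with $t-n<s\le t$, learners that switched at $s$ contribute
$$\big(e^{-F(s-1)}-e^{-F(s)}\big)\exp\{-[\Lambda(t)-\Lambda(s)]-\eta(t-s)\}.$$
If $F(s)>F(s-1)$, the maximum defining $F(s)$ is attained at $s$. By (4), it follows that
$$F(t)-F(s)\ge\Lambda(t)-\Lambda(s)+\eta(t-s).$$
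The contribution of time $s$ is thus at least $[F(s)-F(s-1)]\,e^{-F(t)}$.

Summing over $s$, the odds of having switched are at least $F(t)-F(\max\{t-n,-1\})$. By (7) and the choice of $n$, this is at least $w$. Finally, $1/w\le c\eta/4\le c\tau_j/2$ once $c_3^2\ge4/c$.

*Verification of (C1).* A passive label $j$ has $\omega_{ij}=b_i(t)$. Now let $j$ be active and $s=t-2n\ge0$. If $U$ was drawn by time $s$, then
$$U\ge e^{-4w}b_j(s)\ge\tfrac12e^{-5w-sI_j}\ge e^{-(s+n)I_j}\ge e^{-F_j(t-n)}.$$
The learner would then have switched by $t-n$ and stopped by $t$. So a live run has $\sigma>t-2n$.

A live run has also used $q_j$ for at most $n$ episodes. With $b_i=1$ at negative times, every label therefore satisfies
$$\omega_{ij}\le e^{nB}\,b_i(t-2n)\le e^{-tI_i+O(w)}.$$
Conversely, $\omega_{ii}\ge e^{-F_i(t)}$ for active $i$, and $\omega_{ii}=b_i(t)$ for passive $i$. Both are at least $e^{-tI_i-3w}$.

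Thus (C1) holds with $N_0=O(\sqrt T)$. This completes the proof of Theorem 4(b). □

## D Compact Model Classes

We use block switching on a finite net of models. Slack in the obedience constraints replaces the exact correction.

*Proof of Theorem 6.* The divergence calculation in Appendix B involves two models at a time, so $\bar p_\theta$ is still affordable. The affordable set of each model is compact. A model without an affordable optimum therefore has linear regret.

**Adding slack.** For sufficiency, fix $\kappa\in(0,1)$ and let $g_0=\min_{\theta,a}g_{\theta a}(p^0)>0$. Replace each affordable optimum, and each of its alibis, by its mixture with weight $\kappa$ on $p^0$. Each resulting mechanism has slack $\kappa g_0$ under its own model.

Use the notation of C.3 for an estimate $\theta$. Both $I_j$ and $I_j-\bar\rho_j$ are concave in the mechanisms and were nonnegative before mixing. Hence
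$$I_j-\bar\rho_j^+\ge\kappa\,I(\theta,j,p^0).$$
The right side is continuous in $(\theta,j)$ and is positive for $j\ne\theta$.

**Choosing the net.** Define the distance between two models as the largest $\ell_1$ distance between their conditional laws of $(d,Y)$ given $X=x$ under $p^0$. This is a continuous metric on a compact space, so it induces the given topology.

Choose $r_0$ such that slack $\kappa g_0$ under one model implies slack $\kappa g_0/2$ under all models within $r_0$. Choose $\xi>0$ such that $I_j-\bar\rho_j^+\ge\xi$ whenever $j$ is farther than $r_0/2$ from $\theta$.

All mechanisms used dominate $\kappa p^0$. So $\ell_i$ and $\rho_{ij}=\log(P_i^p/P_i^{q_j})$ are uniformly bounded and uniformly equicontinuous in $i$. Choose $r\le r_0/8$ so small that moving a model by at most $2r$ has the following effects:

- moving $i$ changes $\ell_i$ and $\rho_{ij}$ pointwise by at most $\xi/5$;
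- moving the sampling model changes their means by at most $\xi/10$;
- sender payoffs change by at most $\kappa$.

Fix a finite $r$-net of $\Theta$.

**The algorithm.** Begin each run with two batches of $O(N)$ episodes of $p^0$. Declare success if every possible record occurs in a small fixed fraction of each batch. Let $G$ and $\hat\theta$ be the net points nearest to the empirical conditional laws of the two batches. Hoeffding's inequality gives Lemma 8 uniformly over $\Theta$, with correctness now meaning distance at most $2r$.

Call a label active if it is farther than $r_0/2$ from $\theta=\hat\theta$. Passive labels use $p$. Apply C.4 without corrections, taking $\Delta=0$, $\lambda=n\xi/5$, and $n$ a large multiple of $\log T$.

**Obedience.** Fix any $i\in\Theta$. The weight comparison in C.4 holds under $i$ for any two labels. With $N=O(\log T)$, the label is therefore within $2r$ of $i$, except with conditional probability $2T^{-4}$. Consider such a label $j$.

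If $i$ is within $r_0$ of $\theta$, then both $p$ and $q_j$ have slack $\kappa g_0/2$ under $i$.

Otherwise $j$ is active. A passing block then has $\sum\ell_i\ge nI_j-2n\xi/5$, and a live block has $\sum\rho_{ij}\le n\bar\rho_j^++2n\xi/5$. The argument for (C2) bounds the odds of being unswitched by $2e^{-n\xi/5}\le2T^{-4}$.

In both cases, the perceived mechanism is within $O(T^{-4})$ of a mixture of mechanisms with slack $\kappa g_0/2$ under $i$. It is therefore obedient for large $T$, uniformly over models and histories.

**Regret.** With probability $1-O(1/T)$, the estimate and the label are within $2r$ of the truth. The label is then passive. The means of the tested sums lie at least $n\xi/10$ inside their thresholds, so Hoeffding's inequality shows that the run lasts $T$ episodes with probability $1-O(1/T)$.

The truth's optimum, mixed with weight $\kappa$ on $p^0$, is obedient under $\theta$. Hence $p$ is $O(\kappa)$-optimal under the truth. Regret is $O(\kappa T)+O_\kappa(\log T)$ uniformly over $\Theta$. Letting $\kappa$ tend to zero slowly with $T$ completes the proof. □
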